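\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathsf{RR}}

\begin{document}
\title{Timely Status Update by Taking Turns: A Counting Proof of Round-Robin Optimality among Arrival-Independent Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ terminals that receive status packets according to independent Bernoulli processes with rates $\lambda_n>0$ and report them over a slotted collision channel. Jiang, Krishnamachari, Zheng, Zhou and Niu showed that round-robin scheduling with one-packet buffers (RR-ONE) minimizes the time-average age of information (AoI) among arrival-independent renewal policies. Their proof uses renewal theory and an arrivals-see-time-averages theorem. This paper gives a short, self-contained proof that uses neither. In any slot, the terminals' times since last service are distinct, so they sum to at least $N(N-1)/2$. Capping these times at $N$ preserves the bound and reduces the rest of the proof to one variance estimate. The conclusion holds almost surely for every arrival-independent policy, renewal or not. The same inequality yields the stationary AoI distribution of RR-ONE, and its asymptotic optimality among all policies when $N\to\infty$ with $\sum_{n\le N}1/\lambda_n=o(N^2)$, or when one rate tends to zero with the other parameters fixed.
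\end{abstract}

\section{Introduction}
Many Internet of Things (IoT) applications rely on a controller having recent readings from a large number of sensors. The \emph{age of information} (AoI) \cite{kaul12} measures how recent a reading is: it is the time since the newest packet held by the controller was generated. When the sensors share a wireless uplink, only one can be heard at a time, and the order in which they transmit determines the AoI.

A schedule that ignores packet arrivals is attractive in this setting, because the terminals can follow it without reporting their buffer states. Jiang \emph{et al.} \cite{jiang18,jiang19} studied such schedules under the further condition that each terminal's turns form a renewal process, and called them arrival-independent renewal (AIR) policies. Their main theorem says that, for Bernoulli arrivals on a collision channel, the best AIR policy is to take turns and keep only the latest packet (RR-ONE), however unequal the arrival rates are.

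Working in the same model, this paper makes the following contributions.
\begin{itemize}
\item The main theorem \cite[Theorem 1]{jiang18} is proved by counting within a single slot, followed by an elementary law of large numbers that is proved in full. Scheduling intervals play no part, so the renewal and moment assumptions can be dropped.
\item The asymptotic optimality of RR-ONE among all policies \cite[Theorem 2]{jiang18} is read off the same inequality. The limit $N\to\infty$ requires $\sum_{n\le N}1/\lambda_n=o(N^2)$, a condition that is implicit in \cite{jiang18} and necessary for the stated limit.
\item The stationary AoI distribution under RR-ONE \cite[Theorem 3]{jiang18} is obtained from the equality case, without solving balance equations.
\end{itemize}
The separate result of \cite{jiang18} on peak AoI without packet management is not considered here.

Section \ref{sec_sm} gives the model and the three theorems, which are proved in Sections \ref{sec_air}, \ref{sec_asy} and \ref{sec_sta}. Section \ref{sec_cl} concludes, and the appendix proves the only lemma.

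\subsection{Related Work}
The proof in \cite{jiang18} first restricts attention to work-conserving, collision-free policies with one-packet buffers. It then splits the area under each AoI curve into renewal cycles, and finds the mean packet age at scheduling times from the arrivals-see-time-averages (ASTA) theorem of Melamed and Yao \cite{ben95}. Finally it optimizes over the first two moments of the scheduling intervals, under a rate constraint given by the renewal theorem. Asymptotic optimality is derived from two auxiliary systems and the optimality theorem for the greedy policy of Kadota \emph{et al.} \cite{kadota16}. The journal version \cite{jiang19} also rests on ASTA.

Two ingredients of our proof are known. The first is that the AoI equals the time since the last service plus the age at the source at that service. Yates \cite[Theorem 6]{yates18} proves this in distribution for a stationary age process sampled by an independent equilibrium renewal process, and Kaswan and Ulukus \cite{kaswan23} work with sample-path decompositions of this kind in renewal-driven cache networks. Additive formulas for stationary randomized schedules appear in \cite{kadota19,zhao25}. Yates's theorem can replace the ASTA step of \cite{jiang18}. That route still needs the renewal structure, the optimization over interval distributions, and a passage from stationary means to time averages.

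The second is that round-robin minimizes the total time since last service. Li, Li and Eryilmaz \cite{li14} study this counter and give a steady-state lower bound that round-robin attains in a single-hop network without fading. For sources that always have a fresh packet, the counter is essentially the AoI, and slot-by-slot comparisons are available \cite{kadota16,wang26}. Jones and Modiano \cite{jones26} bound the largest counter by the pigeonhole principle. Han \emph{et al.} \cite{han20} prove, by second-order stochastic dominance, that round-robin minimizes the expected long-run AoI among blind schedules for homogeneous, always-fresh sources with packet errors.

What is added here is the combination of these two ingredients through a \emph{capped} counter. The cap is what makes an almost-sure statement easy to prove for random arrivals and an arbitrary arrival-independent schedule. We have not seen it used for this purpose. The last step of the appendix, convergence along squares, is the classical argument of Rajchman \cite[Section 5.1]{chung}.

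\section{System Model, Problem Formulation and Main Results}
\label{sec_sm}
There are $N$ terminals and one base station (BS), and the slots are $t=1,2,\dots$. A policy $\pi$ sets $U_n(t)=1$ if it schedules terminal $n$ in slot $t$, and $U_n(t)=0$ otherwise. We say that a terminal is \emph{served} in a slot if it is the only one scheduled, whether or not it has a packet. A served terminal may deliver one stored packet, and no other deliveries occur. Buffer sizes and the rules for sending and dropping packets are arbitrary.

After the transmission in slot $t$, terminal $n$ receives $L_n(t)\in\{0,1\}$ new packets. The $L_n(t)$ are independent, with $\Pr\{L_n(t)=1\}=\lambda_n\in(0,1]$. A packet arriving in slot $t$ carries the time stamp $t$ and can be sent from slot $t+1$ on.

The AoI $h_n(t)$ is $t$ minus the largest stamp from terminal $n$ that the BS holds after the transmission in slot $t$.\footnote{A packet delivered at the first opportunity thus gives AoI one. This is the normalization in the formulas of \cite{jiang18}, and it is spelled out in \cite{jiang18b}. Reading the AoI after the end-of-slot increment would add one under every policy.} The initial state is fixed and arbitrary: the BS holds a stamp $-h_n(0)\le0$ for each $n$, and any packets already in the buffers have stamps at most $0$. The time-average AoI is
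\begin{equation}
\bar h_\pi^{(T,N)}\triangleq\frac1{TN}\sum_{t=1}^T\sum_{n=1}^N h_n(t),\quad
\bar h_\pi^{(\infty,N)}\triangleq\liminf_{T\to\infty}\bar h_\pi^{(T,N)}.
\end{equation}
We use the lower limit so that convergence need not be assumed. Let $\bar h_{\mathrm{opt}}^{(\infty,N)}$ be the infimum of $\E[\bar h_\pi^{(\infty,N)}]$ over all policies, including those that know future arrivals, and put
\begin{equation}
\bar a\triangleq\frac1N\sum_{n=1}^N\frac1{\lambda_n}.
\end{equation}

\begin{defi}[Arrival-independent and AIR policies]
A policy is \emph{arrival-independent} if the array $\{U_n(t)\}$ is independent of the array $\{L_n(t)\}$. It is \emph{AIR} if, in addition, the scheduling times of each terminal form a renewal process whose intervals have finite first and second moments. $\hfill\square$
\end{defi}

\subsection{Main Results}
\begin{defi}[RR-ONE]
RR-ONE, written $\RR$ in subscripts, schedules one terminal per slot in the order $1,\dots,N,1,\dots,N,\dots$. Each terminal stores only its latest packet and sends it at its next turn. $\hfill\square$
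\end{defi}

This schedule is deterministic and has constant intervals $N$, so RR-ONE is an AIR policy.

\begin{theorem}
\label{thm_air}
Every arrival-independent policy $\pi$ satisfies, almost surely,
\begin{equation}
\label{eq_main}
\bar h_\pi^{(\infty,N)}\ \ge\ \bar a+\frac{N-1}2\ =\ \lim_{T\to\infty}\bar h_{\RR}^{(T,N)}.
\end{equation}
In particular, RR-ONE is optimal among AIR policies. $\hfill\square$
\end{theorem}

\begin{theorem}
\label{thm_asy}
Every policy $\pi$, causal or not, satisfies
\begin{equation}
\label{eq_lb}
\bar h_\pi^{(\infty,N)}\ge\max\left\{\frac{N+1}2,\ \bar a\right\}
\end{equation}
almost surely. If $\sum_{n=1}^N1/\lambda_n=o(N^2)$, for example if the rates are bounded away from zero, then
\begin{equation}
\label{eq_nlim}
\lim_{N\to\infty}\frac{\bar h_{\RR}^{(\infty,N)}}N=\lim_{N\to\infty}\frac{\bar h_{\mathrm{opt}}^{(\infty,N)}}N=\frac12 .
\end{equation}
If $N$ and all the rates other than $\lambda_i$ are fixed, then
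\begin{equation}
\label{eq_llim}
\lim_{\lambda_i\to0}\lambda_i\bar h_{\RR}^{(\infty,N)}=\lim_{\lambda_i\to0}\lambda_i\bar h_{\mathrm{opt}}^{(\infty,N)}=\frac1N .
\end{equation}
$\hfill\square$
\end{theorem}

\begin{theorem}
\label{thm_sta}
Under RR-ONE, the steady-state probability $\mu_n(j)\triangleq\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\{h_n(t)=j\}$ exists for each $j\ge1$ and, with $0^0=1$,
\begin{equation}
\label{eq_dist}
\mu_n(j)=\frac{(1-\lambda_n)^{\max\{j-N,0\}}-(1-\lambda_n)^j}{N}.
\end{equation}
$\hfill\square$
\end{theorem}

\section{Proof of Theorem \ref{thm_air}: Optimal Arrival-Independent Policy}
\label{sec_air}
Extend each Bernoulli sequence $L_n$ to the slots $t\le0$, independently of everything else. The added variables are only notation and produce no packets. Define
\begin{equation*}
G_n(s)\triangleq\max\{u<s: L_n(u)=1\},\quad A_n(s)\triangleq s-G_n(s).
\end{equation*}
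For each fixed $s$ we have $\Pr\{A_n(s)>j\}=(1-\lambda_n)^j$ for $j\ge0$, so $A_n(s)$ is geometric with mean $1/\lambda_n$. Let $t_0$ be $N$ plus the first slot by which every terminal has had a real arrival. It is finite almost surely.

Fix any policy. Let $\tau_n(t)$ be $t$ minus the last slot, up to and including $t$, in which terminal $n$ was served, with $\tau_n(t)=\infty$ if there is none. Cap it at $N$:
\begin{equation*}
d_n(t)\triangleq\min\{\tau_n(t),N\}.
\end{equation*}
We claim that for every $t>t_0$,
\begin{align}
\sum_{n=1}^N d_n(t)&\ge\frac{N(N-1)}2,\label{eq_count}\\
h_n(t)&\ge d_n(t)+A_n\big(t-d_n(t)\big),\label{eq_age}
\end{align}
and that both are equalities under RR-ONE.

For \eqref{eq_count}, a slot serves at most one terminal, so the finite values among $\tau_1(t),\dots,\tau_N(t)$ are distinct nonnegative integers. The $k$-th smallest of the $d_n(t)$ is therefore at least $k-1$. Under RR-ONE the $\tau_n(t)$ are exactly $0,\dots,N-1$ in some order.

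For \eqref{eq_age}, put $s=t-d_n(t)$, so that the right-hand side is $t-G_n(s)$. Since $t>t_0$, we have $G_n(s)\ge1$, and this is the stamp of the newest packet to reach terminal $n$ before slot $s$. The terminal is not served in slots $s+1,\dots,t$, so the BS holds no newer stamp. Under RR-ONE the terminal is served in slot $s$, so that packet is delivered in slot $s$ or earlier, and equality holds.

It remains to average the last term of \eqref{eq_age}. This is done by the following lemma, which is proved in the appendix.

\begin{lemma}
\label{lm_avg}
Let $d(1),d(2),\dots$ be a random sequence in $\{0,\dots,N\}$ that is independent of the extended sequence $L_n$. Then, almost surely,
\begin{equation*}
\lim_{T\to\infty}\frac1T\sum_{t=1}^TA_n\big(t-d(t)\big)=\frac1{\lambda_n}.
\end{equation*}
$\hfill\square$
\end{lemma}

By \eqref{eq_count} and \eqref{eq_age}, for $t>t_0$,
\begin{equation}
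\label{eq_key}
\frac1N\sum_{n=1}^Nh_n(t)\ge\frac{N-1}2+\frac1N\sum_{n=1}^NA_n\big(t-d_n(t)\big),
\end{equation}
with equality under RR-ONE. The sequence $d_n$ is a function of the schedule, so Lemma \ref{lm_avg} applies whenever the policy is arrival-independent. The time average of the right-hand side of \eqref{eq_key} then tends to $(N-1)/2+\bar a$ almost surely. The finitely many slots $t\le t_0$ do not affect the limits, and Theorem \ref{thm_air} follows. $\hfill\blacksquare$

\medskip
The following remarks are not needed for the proof.

\begin{remark}[Expected AoI]
If the objective is the expected AoI, Lemma \ref{lm_avg} can be skipped, since conditioning on the schedule gives $\E[A_n(t-d_n(t))]=1/\lambda_n$ in every slot. Both sides of \eqref{eq_age} lie between $0$ and $t+\max\{h_n(0),-G_n(-N)\}$ for all $t\ge1$. As $t_0$ and $-G_n(-N)$ have geometric tails, the slots $t\le t_0$ contribute a finite expected total. Hence \eqref{eq_key} gives $\E[\bar h_\pi^{(T,N)}]\ge\bar a+(N-1)/2-O(1/T)$ for arrival-independent $\pi$, with equality up to $O(1/T)$ for RR-ONE.
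\end{remark}

\begin{remark}[Role of the cap]
Lemma \ref{lm_avg} can fail for the uncapped counter $\tau_n$. If terminal $n$ is served only in the slots $2^k$, the single sample $A_n(2^k)$ carries at least half the weight of the average up to slot $2^{k+1}-1$, and these samples are almost surely unbounded when $\lambda_n<1$. With the cap, no sample is used more than $N+1$ times.
\end{remark}

\begin{remark}[Equality]
Call $t$ \emph{irregular} if some terminal is not served in slots $t-N+1,\dots,t$. The largest $d_n(t)$ is then $N$, and \eqref{eq_count} improves by one. An arrival-independent policy therefore exceeds the bound \eqref{eq_main} by at least $1/N$ times the lower density of its irregular slots. If a scheduling interval of length other than $N$ starts in slot $s$, then $s+N-1$ or $s+N$ is irregular. Under an AIR policy that gives such lengths positive probability, these slots $s$ have positive density by the strong law. An optimal AIR policy must thus have constant intervals $N$, which is the equality condition found in \cite{jiang18}.
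\end{remark}

\section{Proof of Theorem \ref{thm_asy}: Asymptotic Optimality}
\label{sec_asy}
Inequalities \eqref{eq_age} and \eqref{eq_key} hold for every policy. Since $A_n\ge1$, the right-hand side of \eqref{eq_key} is at least $(N+1)/2$. Since $G_n$ is nondecreasing, \eqref{eq_age} gives $h_n(t)\ge t-G_n(t)=A_n(t)$ for $t>t_0$, and $A_n(t)$ has time average $1/\lambda_n$ by Lemma \ref{lm_avg} with $d\equiv0$. This proves \eqref{eq_lb}. Together with Theorem \ref{thm_air},
\begin{equation*}
\max\left\{\tfrac{N+1}2,\bar a\right\}\le\bar h_{\mathrm{opt}}^{(\infty,N)}\le\bar h_{\RR}^{(\infty,N)}=\bar a+\tfrac{N-1}2 .
\end{equation*}
For \eqref{eq_nlim}, divide by $N$ and use $\bar a/N\to0$. For \eqref{eq_llim}, multiply by $\lambda_i$ and use $\lambda_i\bar a\to1/N$. $\hfill\blacksquare$

\begin{remark}
In \cite{jiang18}, \eqref{eq_nlim} is stated for fixed rates, and $\bar a/N\to0$ is used without comment. By \eqref{eq_main}, $\bar h_{\RR}^{(\infty,N)}/N\to1/2$ holds only under this condition, so Theorem \ref{thm_asy} covers every case in which \eqref{eq_nlim} is true. For instance, $\lambda_n=1/n$ gives $\bar h_{\RR}^{(\infty,N)}=N$.
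\end{remark}

\section{Proof of Theorem \ref{thm_sta}: Stationary AoI Distribution}
\label{sec_sta}
Under RR-ONE, \eqref{eq_age} is an equality outside the event $\{t\le t_0\}$, whose probability tends to zero. For $t\ge N$, the counter $d_n(t)$ is deterministic and cycles through $0,\dots,N-1$. If $A$ is geometric with parameter $\lambda_n$, it follows that
\begin{equation*}
\mu_n(j)=\frac1N\sum_{d=0}^{N-1}\Pr\{A=j-d\}=\frac{\Pr\{j-N<A\le j\}}N,
\end{equation*}
which is \eqref{eq_dist}. $\hfill\blacksquare$

\section{Conclusions and Discussions}
\label{sec_cl}
For Bernoulli arrivals on a collision channel, inequality \eqref{eq_key} bounds the AoI in each slot by a cost of sharing the channel plus a cost of waiting for packets. The first cost is $(N-1)/2$ by counting. The second averages to $\bar a$ under every schedule that ignores the arrivals. RR-ONE pays exactly these two costs. This explains why unequal arrival rates do not call for unequal shares of the channel, and it shows that the renewal assumption is unnecessary.

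Arrival independence is used only to average the second cost. A policy can therefore beat RR-ONE only by correlating its service times with the arrivals. The argument does not identify the best such policy for finite $N$.

\appendix[Proof of Lemma \ref{lm_avg}]
Drop the index $n$. By independence and Fubini's theorem, we may take the sequence $d$ to be deterministic. Then $S_T\triangleq\sum_{t=1}^TA(t-d(t))$ has mean $T/\lambda$.

We have $A(u+1)=1+(1-L(u))A(u)$, and $L(u)$ is independent of $(A(s),A(u))$ for $u\ge s$. Each step from $u$ to $u+1$ therefore multiplies the covariance with $A(s)$ by $1-\lambda$. Since $\operatorname{Var}A(s)\le\lambda^{-2}$,
\begin{equation*}
0\le\operatorname{Cov}\big(A(s),A(u)\big)\le\lambda^{-2}(1-\lambda)^{|u-s|}.
\end{equation*}
The sum of this bound over $u\in\mathbb Z$ is at most $2\lambda^{-3}$, and each integer occurs at most $N+1$ times among the values $t-d(t)$. Hence $\operatorname{Var}S_T\le CT$ with $C=2(N+1)\lambda^{-3}$, and
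\begin{equation*}
\E\sum_{k\ge1}\left(\frac{S_{k^2}}{k^2}-\frac1\lambda\right)^2\le\sum_{k\ge1}\frac C{k^2}<\infty .
\end{equation*}
The random series is thus finite almost surely, so $S_{k^2}/k^2\to1/\lambda$ almost surely. Since $S_T$ is increasing, for $k^2\le T<(k+1)^2$ the ratio $S_T/T$ lies between $S_{k^2}/(k+1)^2$ and $S_{(k+1)^2}/k^2$. Both tend to $1/\lambda$. $\hfill\blacksquare$

\end{document}
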